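\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\vm}{v_{\max}}
\newcommand{\dm}{d_{\max}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Post}{Post}

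\begin{document}

\title[Well Posedness of Online Abstractions]{A Short Proof of Well Posedness for Online Abstractions of Multi-Agent Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Boskos and Dimarogonas gave bounds on the cell diameters and the time step under which a forward complete network of single integrators, with locally Lipschitz couplings and bounded inputs, has a well posed decentralized abstraction over a finite horizon. We give a short proof of their theorem, with the same constants and the same class of overapproximations of the reachable sets. Their continuation argument for the coupled closed loop is replaced by two applications of uniqueness for Lipschitz differential equations. One clause of the theorem depends on a tacit property of the cells, which holds for instance when their boundaries are nowhere dense. We make this property explicit and show that the clause fails without it.
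\end{abstract}

\maketitle

\section{Introduction}

High level plans for a team of dynamic agents are usually computed on a finite model, called an abstraction, whose paths are then turned into controllers. When the agents are coupled, one would like each of them to build its own model from coarse information about its neighbors. The correctness of such models involves a circle. An agent's controller is known to respect its bound only while the neighbors stay where they are expected to be, and the neighbors are known to stay there only while the controllers respect their bounds.

Decentralized abstractions of this kind were constructed under global bounds on the dynamics in \cite{BD15} and \cite{BDvar}. The report \cite{BD16}, with its conference version \cite{BD17}, requires only forward completeness and discretizes overapproximations of the reachable sets over a finite horizon. Its main result, \cite[Theorem 5.1]{BD16}, has two parts. Under explicit restrictions on the discretization, (i) an auxiliary model of each agent can be steered to every point of a certain ball, and (ii) from configurations that the true system can occupy, the cells meeting this ball are successors in the agent's transition system. Part (ii) is the harder one and rests on \cite[Lemma 3.9]{BD16}. There the circle is broken by closing the loops of all agents, taking the first time at which one of them violates its constraints, deriving a contradiction, and then excluding a finite escape time. The later paper \cite{BD20} works in a modified setting. Its overapproximation for the whole horizon is defined by inflating the one for a shorter horizon, so that the ball lies in the discretized region by construction. For the general overapproximations of \cite{BD16}, this inclusion is exactly what has to be proved in (ii).

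In this work we prove the theorem in the setting of \cite{BD16}, using none of its lemmas. We run the saturated controller on the \emph{auxiliary} network, whose vector field is globally Lipschitz. This produces a global solution and an admissible input at once. By uniqueness, the solution is a trajectory of the true network, so the neighbors are where they should be. By uniqueness again, the saturation is never active. No exit time or maximal interval of existence appears, and only the agent under consideration has to be controlled. Part (i) takes a single estimate. We also record that the index inclusion in (ii) needs the auxiliary cells to lie outside the discretized region. This is automatic for cells with nowhere dense boundaries, and the proof in \cite{BD16} uses it tacitly; without it the inclusion is false (Remarks \ref{rem:proper} and \ref{rem:example}).

Several ingredients are borrowed. The controller, its explicit trajectory, and the affine bound that is checked at the two ends of the time step come from \cite{BD16}; Part (i) below is a condensed form of that computation. Saturated versions of the controller appear in \cite{BD20}. Our comparison with that paper rests on its Sections 2--5.1. We have not examined its later correctness proofs and claim no priority over them for the use of saturation. Truncating a vector field and removing the truncation by uniqueness is a classical device, and circular dependencies like the one above are studied in general in \cite{SGF21}.

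Section 2 fixes the notation. Section 3 describes the abstractions and shows that their transitions are realized by the true system. Section 4 recalls the controllers, Section 5 states and proves the theorem, and Section 6 concludes.

\section{Preliminaries and Notation}

We write $|\cdot|$ for the Euclidean norm, $B(x;R)$ for the closed ball of center $x$ and radius $R$, $B(R):=B(0;R)$, and $A+A'$ for the Minkowski sum of two sets. The nearest point projection onto $B(R)$ is denoted by $\sat_R$. It is $1$-Lipschitz and fixes the points of $B(R)$.

The agents are indexed by $\cN=\{1,\ldots,N\}$, and $\cN_i\subset\cN\setminus\{i\}$ is the set of neighbors of $i$. Once $i$ is given, a bold symbol with subscript $j$ stacks the quantities of its neighbors, as in $\bx_j=(x_\kappa)_{\kappa\in\cN_i}$.

A \emph{cell decomposition} of a bounded set $D\subset\RR^n$ is a finite family of sets with union $D$ whose interiors are nonempty and pairwise disjoint. It is \emph{compliant} with $A\subset D$ if each cell that meets $A$ is contained in $A$.

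The only result that we quote is the standard existence and uniqueness theorem \cite[Appendix C]{So98}.

\begin{itemize}
\item[(E)] Let $F(t,x)$, $t\ge0$, $x\in\RR^p$, be measurable in $t$ and globally Lipschitz in $x$, uniformly in $t$, with $F(\cdot,0)$ locally bounded. Then each initial value problem for $\dot x=F(t,x)$ has a locally absolutely continuous solution on $[0,\infty)$, and two solutions on $[0,t_1]$ with the same initial value coincide.
\end{itemize}

\section{Abstraction of the Reachable Sets}

We first recall the setting of \cite{BD16}, which is assumed throughout. The agents obey
\begin{equation}\label{eq:sys}
\dot x_i=f_i(x_i,\bx_j)+v_i,\qquad x_i\in\RR^n,\ i\in\cN,
\end{equation}
with locally Lipschitz $f_i$. The set $\cU$ of inputs consists of all measurable $v=(v_1,\ldots,v_N)$ with $|v_i(t)|\le\vm(i)$ for $t\ge0$, where $\vm(i)>0$. The system is forward complete. We fix an initial state $\bX_0$ and write $x(t;v)$ for the corresponding solution.

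Fix also $0<\delta t<\tau<T$ with $T=\ell\delta t$, $\ell\in\mathbb N$. For $t\in[0,T]$, let $\cR_i(t)$ be an open set containing $x_i(t;v)$ for all $v\in\cU$, and let $\cR_i([0,t]):=\bigcup_{s\le t}\cR_i(s)$. These sets are assumed bounded. We abbreviate
\[
\cR_i:=\cR_i([0,T]),\qquad \cR_i^-:=\cR_i([0,T-\delta t]),\qquad
\boldsymbol{\cR}_j:=\prod_{\kappa\in\cN_i}\cR_\kappa .
\]
Let $M(i)>0$ bound $|f_i|$ on $\cR_i\times\boldsymbol{\cR}_j$, and put
\[
c_i(t):=(M(i)+\vm(i))t,\qquad \cR_i^+:=\cR_i([0,T-\tau])+B(c_i(\tau)).
\]
The set $\cR_i^+$ is called $\cR_i^{c_i(\tau)}([0,T-\tau])$ in \cite{BD16}. As there, the overapproximations satisfy $\cR_i([0,T-\tau+\sigma])\subset\cR_i([0,T-\tau])+B(c_i(\sigma))$ for $\sigma\in(0,\tau]$. The choices $\sigma=\tau$ and $\sigma=\tau-\delta t$ give
\begin{equation}\label{eq:nest}
\cR_i\subset\cR_i^+,\qquad \cR_i^-+B(c_i(\delta t))\subset\cR_i^+ .
\end{equation}

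The auxiliary vector field $g_i$ is a globally Lipschitz map such that
\begin{gather}
|g_i|\le M(i)\ \text{everywhere},\qquad g_i=f_i\ \text{on }\cR_i\times\boldsymbol{\cR}_j,\label{eq:g}\\
|g_i(x_i,\bx_j)-g_i(y_i,\by_j)|\le L_2(i)|x_i-y_i|+L_1(i)|\bx_j-\by_j|\quad\text{on }\cR_i^+\times\boldsymbol{\cR}_j.\label{eq:lip}
\end{gather}
One such map is $\sat_{M(i)}\circ f_i\circ\sat_R$ with $R$ large, but any choice will do.

Each agent has a cell decomposition $\cS_i=\{S^i_l\}_{l\in\cI_i}$ of $\cR_i$ that is compliant with $\cR_i^-$. An \emph{extension} of $\cS_i$ is a cell decomposition $\cS_i'=\{S^i_l\}_{l\in\cI_i'}$ of $\cR_i^+$, with $\cI_i'\supset\cI_i$ and $\cS_i'\supset\cS_i$, that is compliant with $\cR_i$. We call it \emph{proper} if the added cells are disjoint from $\cR_i$.

\begin{rem}\label{rem:proper}
Suppose that the interiors of the cells of $\cS_i$ have dense union in $\cR_i$. This holds if the cells have nowhere dense boundaries, for example if they are convex, open or closed. Then every extension is proper. Indeed, an added cell that met $\cR_i$ would lie in $\cR_i$ by compliance, and its interior would meet the interior of a cell of $\cS_i$. The proof of \cite[Lemma 3.9]{BD16} takes this density for granted.
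\end{rem}

A \emph{configuration} of agent $i$ is a tuple $\bl_i=(l_\kappa)_{\kappa\in\{i\}\cup\cN_i}$ with $l_\kappa\in\cI_\kappa$. It is \emph{admissible} if $S^i_{l_i}\subset\cR_i^-$; transitions are defined only from such configurations. It is \emph{occupied} by $x(t;v)$ if $x_\kappa(t;v)\in S^\kappa_{l_\kappa}$ for all $\kappa\in\{i\}\cup\cN_i$. By compliance, a configuration occupied at a time $t\le T-\delta t$ is admissible. A \emph{disturbance} for $\bl_i$ is a continuous map $\bd_j$ on $[0,\infty)$ with
\begin{equation}\label{eq:dist}
d_\kappa(t)\in\bigl(S^\kappa_{l_\kappa}+B(c_\kappa(t))\bigr)\cap\cR_\kappa,\qquad t\in[0,\delta t],\ \kappa\in\cN_i .
\end{equation}
A \emph{control law} for $\bl_i$ is a map $k_i(t,x_i,\bx_j;x_{i0},w_i)$, with parameters $x_{i0}\in S^i_{l_i}$ and $w_i\in W_i:=B(\vm(i))$, that is jointly continuous and is globally Lipschitz in $(x_i,\bx_j)$, uniformly in the other variables. This is Property (P) of \cite{BD16}.

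\begin{dfn}[Consistency Condition]\label{def:cc}
A point $x_i'$ is a \emph{consistent endpoint} of an admissible configuration $\bl_i$ if there are a control law $k_i$ and a vector $w_i\in W_i$ such that, for every $x_{i0}\in S^i_{l_i}$ and every disturbance $\bd_j$, the solution of
\begin{equation}\label{eq:aux}
\dot z=g_i(z,\bd_j(t))+k_i(t,z,\bd_j(t);x_{i0},w_i),\qquad z(0)=x_{i0},
\end{equation}
satisfies
\begin{itemize}
\item[(C1)] $\dist(z(t),S^i_{l_i})<c_i(t)$ for $t\in(0,\delta t]$;
\item[(C2)] $z(\delta t)=x_i'$;
\item[(C3)] $|k_i(t,z(t),\bd_j(t);x_{i0},w_i)|<\vm(i)$ for $t\in[0,\delta t]$.
\end{itemize}
\end{dfn}

\begin{dfn}\label{def:wp}
The transition $l_i\xrightarrow{\bl_i}l_i'$, to a cell of $\cS_i$ or of an extension, is \emph{well posed} if $S^i_{l_i'}$ contains a consistent endpoint of $\bl_i$. The \emph{discretization is well posed} if, for every agent and every extension, each admissible configuration has a well posed transition. The transition system of agent $i$ has state set $\cI_i$ and successor sets
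\[
\Post_i(l_i,\bl_i):=\{l_i'\in\cI_i:\ l_i\xrightarrow{\bl_i}l_i'\text{ is well posed}\}.
\]
\end{dfn}

The next lemma passes from the auxiliary equation \eqref{eq:aux} to the true system. The theorem needs only the case where $A$ is a single agent.

\begin{lemma}\label{lem:real}
Let $v\in\cU$, $A\subset\cN$ and $t_0=m\delta t$ with $m\in\{0,\ldots,\ell-1\}$. For each $i\in A$, let $x_i'$ be a consistent endpoint of a configuration $\bl_i$ occupied by $x(t_0;v)$. Then there is $u\in\cU$, equal to $v$ on $[0,t_0)$, such that $x_i(t_0+\delta t;u)=x_i'$ for all $i\in A$.
\end{lemma}

\begin{proof}
For $i\in A$, take $k_i$ and $w_i$ from Definition \ref{def:cc}, set $x_{i0}:=x_i(t_0;v)$, and drop these parameters from the notation. By (E), there is a solution $\xi$ on $[0,\infty)$ of the system
\begin{gather}
\dot\xi_i=g_i(\xi_i,\bxi_j)+u_i,\quad i\in\cN,\qquad \xi(0)=\bX_0,\label{eq:gsys}\\
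u_i:=\begin{cases}\sat_{\vm(i)}k_i(t-t_0,\xi_i,\bxi_j)&\text{if }i\in A\text{ and }t\in[t_0,t_0+\delta t],\\ v_i(t)&\text{otherwise.}\end{cases}\nonumber
\end{gather}
Evaluated along $\xi$, $u$ is a function of time that belongs to $\cU$. Hence on $[0,T]$ the true trajectory $x(\cdot\,;u)$ stays in $\prod_i\cR_i$, where each $f_i$ equals $g_i$. It therefore solves \eqref{eq:gsys} with the same input signal $u$, and uniqueness gives
\[
\xi=x(\cdot\,;u)\quad\text{on }[0,T].
\]
In particular $\xi(t_0)=x(t_0;v)$, and $\xi_\kappa(t)\in\cR_\kappa$ for all $\kappa$ and all $t\le T$. Also $|\dot\xi_\kappa|\le M(\kappa)+\vm(\kappa)$ by \eqref{eq:g}. Thus, for $i\in A$, the map $\bd_j(t):=\bxi_j(t_0+t)$ satisfies \eqref{eq:dist}.

Let $z$ be the solution of \eqref{eq:aux} for this disturbance. By (C3), saturating $k_i$ changes nothing along $z$. So on $[0,\delta t]$ both $z$ and $\xi_i(t_0+\cdot)$ solve
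\[
\dot\zeta=g_i(\zeta,\bd_j(t))+\sat_{\vm(i)}k_i(t,\zeta,\bd_j(t)),\qquad\zeta(0)=x_{i0}.
\]
By uniqueness they coincide, and (C2) gives $x_i(t_0+\delta t;u)=z(\delta t)=x_i'$.
\end{proof}

The proof also shows that the input of agent $i\in A$ during the step is the unsaturated feedback $k_i$. The correctness of the product model \cite[Proposition 3.16]{BD16}, which we do not need later, follows at once. A \emph{path} of length $m\le\ell$ is a sequence $\bl^0,\ldots,\bl^m$ in $\cI_1\times\cdots\times\cI_N$ such that $\bX_0\in\prod_iS^i_{l_i^0}$ and $l_i^{p+1}\in\Post_i(l_i^p,\bl_i^p)$ for all $i$ and all $p<m$. Here $\bl_i^p$ is the restriction of $\bl^p$ to $\{i\}\cup\cN_i$.

\begin{corollary}
For each path there is $v\in\cU$ with $x_i(p\delta t;v)\in S^i_{l_i^p}$ for all $i$ and all $p\le m$. If every admissible configuration has a consistent endpoint, then each path of length $m<\ell$ can be prolonged.
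\end{corollary}

\begin{proof}
The first claim follows by applying Lemma \ref{lem:real} with $A=\cN$ at each step. If $m<\ell$, the configurations $\bl_i^m$ are then occupied, hence admissible. Their consistent endpoints are reachable by the lemma, so they lie in cells of the $\cS_i$, and these cells prolong the path.
\end{proof}

\section{The Hybrid Control Laws}

As in \cite{BD16}, each cell of $\cS_i$ carries a reference point $x_{l,G}\in S^i_l$, and the diameter $\dm(i)>0$ of the decomposition satisfies
\begin{equation}\label{eq:ref}
|x-x_{l,G}|\le\dm(i)/2,\qquad x\in S^i_l,\ l\in\cI_i .
\end{equation}
Fix $\lambda(i)\in(0,1)$ and put $r_i:=\lambda(i)\vm(i)\delta t$. For a configuration $\bl_i$, let $\bx_{l_j,G}$ stack the reference points of the neighbors' cells. The \emph{reference trajectory} $\chi_i$ is defined by
\[
\dot\chi_i=g_i(\chi_i,\bx_{l_j,G}),\qquad\chi_i(0)=x_{l_i,G}.
\]
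For $x_{i0}\in S^i_{l_i}$ and $w_i\in W_i$, set
\begin{align}
y(t)&:=\chi_i(t)+\Bigl(1-\frac t{\delta t}\Bigr)(x_{i0}-x_{l_i,G})+t\lambda(i)w_i,\label{eq:y}\\
k_i(t,x_i,\bx_j;x_{i0},w_i)&:=\dot y(t)-g_i(x_i,\bx_j).\label{eq:k}
\end{align}
This is the controller of \cite[Section 4]{BD16} written in one piece. It is a control law because $g_i$ is globally Lipschitz. With it, \eqref{eq:aux} reads $\dot z=\dot y$, $z(0)=y(0)$, so $z=y$ for every disturbance. The endpoint
\begin{equation}\label{eq:end}
y(\delta t)=\chi_i(\delta t)+\lambda(i)\delta t\,w_i
\end{equation}
does not depend on $x_{i0}$, and it sweeps out $B(\chi_i(\delta t);r_i)$ as $w_i$ ranges over $W_i$.

\section{Well Posed Discretizations in Space and Time}

Given numbers $\mu(\kappa,i)>0$ for $\kappa\in\cN_i$, define
\[
\bmu(i):=\Bigl(\sum_{\kappa\in\cN_i}\mu(\kappa,i)^2\Bigr)^{1/2},\qquad
\bM(i):=\Bigl(\sum_{\kappa\in\cN_i}(M(\kappa)+\vm(\kappa))^2\Bigr)^{1/2}.
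\]
The conditions of \cite{BD16} for agent $i$ are
\begin{align}
\dm(\kappa)&\le\mu(\kappa,i)\dm(i),\qquad\kappa\in\cN_i,\label{eq:h0}\\
\dm(i)&<\frac{2(1-\lambda(i))\vm(i)\delta t}{1+(L_1(i)\bmu(i)+L_2(i))\delta t},\label{eq:h1}\\
\dm(i)&<\frac{2(1-\lambda(i))\vm(i)\delta t-2\bigl(L_1(i)\bM(i)+L_2(i)\lambda(i)\vm(i)\bigr)\delta t^2}{1+L_1(i)\bmu(i)\delta t}.\label{eq:h2}
\end{align}
Two further hypotheses are listed there: an upper bound on $\delta t$, which says that the right side of \eqref{eq:h2} is positive, and a condition on the $\mu(\kappa,i)$ along cycles, which follows from \eqref{eq:h0}. We need not assume them.

\begin{thm}[{\cite[Theorem 5.1]{BD16}}]\label{thm:main}
In the setting of Sections 3 and 4, let $i$ be an agent for which \eqref{eq:h0}--\eqref{eq:h2} hold, and let $\bl_i$ be a configuration of $i$.

\noindent\textup{(i)} If $\bl_i$ is admissible, then $B(\chi_i(\delta t);r_i)\subset\cR_i^+$, and every point of this ball is a consistent endpoint of $\bl_i$. Thus, for every extension $\cS_i'$, the transition $l_i\xrightarrow{\bl_i}l_i'$ is well posed whenever $l_i'\in\cI_i'$ and $S^i_{l_i'}$ meets the ball.

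\noindent\textup{(ii)} If $\bl_i$ is occupied by $x(m\delta t;v)$ for some $v\in\cU$ and $m\in\{0,\ldots,\ell-1\}$, then $B(\chi_i(\delta t);r_i)\subset\cR_i$ and
\begin{equation}\label{eq:post}
\Post_i(l_i,\bl_i)\supset\{l\in\cI_i:\ S^i_l\cap B(\chi_i(\delta t);r_i)\ne\emptyset\}.
\end{equation}
The same inclusion holds with $\cI_i'$ in place of $\cI_i$ for every proper extension, and hence for every extension if the cells of $\cS_i$ are as in Remark \ref{rem:proper}.

If \eqref{eq:h0}--\eqref{eq:h2} hold for all agents, then the discretization is well posed.
\end{thm}

\begin{proof}[Proof of \textup{(i)}]
We omit the argument $i$ from the constants and put $\rho:=\dm/2$. Consider the affine function
\[
\Phi(t):=L_2\Bigl(\Bigl(1-\frac t{\delta t}\Bigr)\rho+\lambda\vm t\Bigr)+L_1(\bmu\rho+\bM t)+\frac\rho{\delta t}+\lambda\vm .
\]
Conditions \eqref{eq:h1} and \eqref{eq:h2} are rearrangements of $\Phi(0)<\vm$ and $\Phi(\delta t)<\vm$. So $\Phi<\vm$ on $[0,\delta t]$.

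Fix $x_{i0}\in S^i_{l_i}$ and $w_i\in W_i$, and use the law \eqref{eq:k}, for which $z=y$. By \eqref{eq:y} and \eqref{eq:ref},
\[
\dot y=g_i(\chi_i,\bx_{l_j,G})+e,\qquad\text{where}\quad |e|\le\frac\rho{\delta t}+\lambda\vm\le\Phi(0)<\vm .
\]
Hence $y$ and $\chi_i$ both have speed less than $M+\vm$. Both start in $S^i_{l_i}\subset\cR_i^-$. This gives (C1), and by \eqref{eq:nest} both curves stay in $\cR_i^+$ on $[0,\delta t]$. By \eqref{eq:end}, the ball therefore lies in $\cR_i^+$, and (C2) holds with any prescribed point of the ball for a suitable $w_i$.

For (C3), let $\bd_j$ be a disturbance and let $t\in[0,\delta t]$. By \eqref{eq:dist}, \eqref{eq:ref} and \eqref{eq:h0}, we have $|d_\kappa(t)-x_{l_\kappa,G}|\le\mu(\kappa,i)\rho+c_\kappa(t)$ for $\kappa\in\cN_i$. The triangle inequality in $\RR^{\cN_i}$ turns this into $|\bd_j(t)-\bx_{l_j,G}|\le\bmu\rho+\bM t$. Both $\bd_j(t)$ and $\bx_{l_j,G}$ lie in $\boldsymbol{\cR}_j$, so \eqref{eq:lip} applies. Together with \eqref{eq:y} it yields
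\[
|\dot y(t)-g_i(y(t),\bd_j(t))|\le L_2|y(t)-\chi_i(t)|+L_1|\bd_j(t)-\bx_{l_j,G}|+|e|\le\Phi(t)<\vm ,
\]
which is (C3). Every extension covers $\cR_i^+$ and so has a cell that meets the ball. This also proves the last sentence of the theorem.

\smallskip
\noindent\textit{Proof of} (ii). The configuration is admissible, so by (i) every point of the ball is a consistent endpoint. This gives \eqref{eq:post}. By Lemma \ref{lem:real} with $A=\{i\}$, each such point equals $x_i((m+1)\delta t;u)$ for some $u\in\cU$, and so lies in $\cR_i$. The cells added by a proper extension therefore miss the ball.
\end{proof}

\begin{rem}\label{rem:example}
For an improper extension, \eqref{eq:post} can fail with $\cI_i'$ in place of $\cI_i$. Take one agent on $\RR$ with $f=g=0$, $\bX_0=0$, $\vm=M=L_1=L_2=1$, $\lambda=\tau=\frac12$, $T=1$, $\delta t=\frac14$ and $\cR(t)\equiv(-2,2)$. Cut $(-2,2)$ into relatively closed intervals at the multiples of $\frac1{16}$. Dissolve the interval $V=[\frac1{16},\frac18]$ by giving its rational points to the cell on its left and its irrational points to the cell on its right. The result is a cell decomposition with $\dm=\frac18$, which satisfies \eqref{eq:h1} and \eqref{eq:h2}. The cell $[-\frac1{16},0]$ is occupied at time $0$, and with reference point $0$ its ball is $[-\frac18,\frac18]$. Adding the cells $(-3,-2]$, $[2,3)$ and $V$ gives an extension. The cell $V$ meets the ball, but its index is not a state of the transition system.
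\end{rem}

\section{Conclusions}

The well posedness theorem of \cite{BD16} follows from one Lipschitz estimate along an explicit curve and two applications of uniqueness. The passage to the true system uses neither the openness of the overapproximations nor condition (C1). It also shows that the conclusions for one agent require the restrictions \eqref{eq:h0}--\eqref{eq:h2} for that agent alone, whatever inputs from $\cU$ the other agents apply.

\end{document}
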